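\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\pmax}{\overline{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Tail Index of Online Learning\\ over Lossy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed ADMM known as DOT-ADMM keeps its mean tracking error bounded under (i) time-varying data, (ii) asynchrony, (iii) packet losses, and (iv) inexact computations. This paper determines the worst-case tails of that error, which are power laws even when all disturbances are bounded. If the links have unequal success probabilities, the worst-case tail index is exactly $2$, for every relaxation parameter $\alpha$. If the probabilities are equal, or are compensated by the receivers, it is exactly $2/\alpha$, with arbitrary correlation among links allowed. The guarantee rests on a sharp moment inequality for random coordinate updates of any nonexpansive operator, and both indices are approached by three agents with strongly convex quadratic costs. Along almost every run the peaks of the error can grow like a power of time, so a previously stated almost sure bound is false. We prove that such a bound is recovered precisely when the relaxation is $O(1/\log k)$, and that the resulting logarithmic cost of drift is unavoidable for every algorithm.
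\end{abstract}

\section{Introduction}
A network that learns online is meant to run indefinitely. Its agents compute at different speeds, lose some of their packets, and round the rest. The relaxed ADMM is a leading candidate for this setting, since it tolerates all of these imperfections without acknowledgments or waiting~\cite{BCST,survey}.

Bastianello, Deplano, Franceschelli and Johansson~\cite{BDFJ} call its online version DOT-ADMM and state two guarantees under metric subregularity. The first bounds the mean tracking error by a multiple of the noise and the drift. The second says that a bound of the same form eventually holds along almost every run. A guarantee of the second kind is what a deployed system needs. We show that it fails, and we find the guarantees that take its place.

\subsection{Practical challenges in certifying robustness}
\subsubsection{Long runs}
Every finite loss pattern of positive probability occurs infinitely often. A partial update of a nonexpansive operator can be expansive, so some patterns amplify the error. What matters is how their gain compares with their rarity.

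\subsubsection{Correlated losses}
An idle agent silences all its outgoing links, and interfering links exclude each other. A useful guarantee should not require independence among links.

\subsubsection{Heterogeneous links}
Some links succeed far less often than others. A mean-square analysis sees this only as a slower rate, but its effect on the tails is more severe.

\subsection{Review of the state-of-the-art}
Asynchronous ADMM is a random coordinate iteration of a nonexpansive operator~\cite{IBCH,CP1,ARock,BCST}. The standard analysis shows that a weighted squared distance to a fixed point is a supermartingale. It gives almost sure convergence under summable errors~\cite{CP1}, linear mean-square rates~\cite{CP2}, and mean tracking bounds~\cite{BDFJ}. High-probability bounds under sub-Weibull errors are studied in~\cite{BMCD}. The recent error-bound framework of~\cite{YJLY} covers a randomized iteration for common fixed points, in which the distance to the solutions never increases. That property is unavailable here.

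Kesten~\cite{Kesten} showed that random linear recursions produce power laws. The effect is known for Kalman filters with lost observations~\cite{MS} and for stochastic gradient descent~\cite{GSZ,HM}. It is also classical that asynchronous iterations can diverge along particular schedules~\cite{CM}. In Kesten's theory the tail index is defined implicitly by a product of random matrices and depends on the instance. We are not aware of a previous determination of the worst-case index for ADMM, or for random coordinate updates of nonexpansive operators.

Our upper bound uses the two-point inequality of Bonami and Beckner~\cite{Bonami,Beckner}. Inequalities of this type were applied to random matrix products in~\cite{HNTW}. Used directly, they give a range of moments that shrinks when updates are rare. We avoid this by first reducing an arbitrary loss law to a fair choice between two complementary updates. Our lower bounds use a change of measure, as is usual in large deviations.

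\subsection{Main contributions}
\begin{itemize}
\item Random coordinate updates of a nonexpansive operator, with relaxation $\alpha$ and equal update rates, do not increase the moment of order $2/\alpha$ of the distance to a fixed point. The order does not depend on the dimension, the rate, or the correlations (Theorem~\ref{thm:op}).
\item The tracking error of DOT-ADMM has bounded moments up to order $2$ in general, and up to order $2/\alpha$ when the links are balanced (Theorem~\ref{thm:upper}). Neither order can be raised (Theorem~\ref{thm:lower}).
\item Among nonincreasing, nonsummable relaxations, an almost sure bound holds for all instances if and only if $\alpha_k\log k$ is bounded. With $\alpha_k\asymp1/\log k$, the drift is amplified by a factor of order $\log k$, which no algorithm can avoid (Theorem~\ref{thm:as}).
\end{itemize}

\subsection{Outline}
Section~\ref{sec:pre} describes the problem. Section~\ref{sec:res} states the results and proves the upper bounds. Section~\ref{sec:ex} constructs the examples behind the lower bounds, and Section~\ref{sec:end} concludes.

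\section{Preliminaries and Problem formulation}\label{sec:pre}
The Euclidean norm is $|\cdot|$, the spectral radius is $\spr$, and logarithms are natural. For a random variable $X$ and $q>1$ we write $\|X\|_q=(\E|X|^q)^{1/q}$ and $q'=q/(q-1)$.

\subsection{Preliminaries}
\subsubsection{Networks and graphs}
The network is a connected undirected graph on $n\ge2$ agents, without self-loops, as in~\cite{BCST}. Agent $i$ has $\eta_i$ neighbors, and sums over $j$ run over them. Each edge consists of two \emph{links}. Link $ij$ carries packets from $j$ to $i$.

\subsubsection{Operator theory}
An operator $\Ns:\R^m\to\R^m$ is \emph{nonexpansive} if it is $1$-Lipschitz. The distance from $z$ to its set $\fix\Ns$ of fixed points is $d_\Ns(z)$.

\begin{defn}
The operator $\Ns$ is $\gamma$-metric subregular if $\fix\Ns\neq\emptyset$ and $d_\Ns(z)\le\gamma|z-\Ns z|$ for all $z$.
\end{defn}
Since $\gamma$ can be increased, we always take $\gamma\ge1/2$.

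\subsection{Problem formulation}
At time $k\ge1$, agent $i$ holds a cost $f_{i,k}$ on $\R^d$ and an estimate $x_i(k)$. The agents seek to solve
\begin{equation}\label{eq:problem}
\min_{x_1=\dots=x_n}\ \sum_{i=1}^n f_{i,k}(x_i).
\end{equation}
The \emph{tracking error} $\epsilon_k$ is the distance from the stacked vector $x(k)$ to the solution set of~\eqref{eq:problem}.

\begin{assum}\label{as:convex}
The costs are deterministic, proper, lower semicontinuous and convex.
\end{assum}

The \emph{tail index} of an instance is the supremum of the $q$ for which $\sup_k\E\epsilon_k^q<\infty$. Our lower bounds establish the following property, which forces the index to be at most $q$.

\begin{defn}
The tracking error is \emph{$q$-heavy} if
\begin{align}
&\limsup_{t\to\infty}\ t^q\limsup_{k\to\infty}\Pp[\epsilon_k\ge t]=\infty,\label{eq:heavy1}\\
&\limsup_{k\to\infty}\ k^{-1/q}\epsilon_k=\infty\quad\text{almost surely.}\label{eq:heavy2}
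\end{align}
\end{defn}

\section{The algorithm and convergence results}\label{sec:res}
Fix a penalty $\rho>0$, a relaxation $\alpha\in(0,1)$, and a deterministic initial condition $z(0)$. DOT-ADMM~\cite{BDFJ} stores one vector $z_{ij}\in\R^d$ per link and iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
x_i(k)&=\argmin_x\Big\{f_{i,k}(x)+\tfrac{\rho\eta_i}{2}|x|^2-\sum_j\ip{z_{ij}(k-1)}{x}\Big\},\\
r_{ij}(k)&=z_{ij}(k-1)+z_{ji}(k-1)-2\rho x_j(k),\\
z_{ij}(k)&=z_{ij}(k-1)-\alpha_{ij}\beta_{ij}(k)\big(r_{ij}(k)-e_{ij}(k)\big).
\end{aligned}
\end{equation}
Here $\beta_{ij}(k)\in\{0,1\}$ indicates that agent $j$ is active and that its packet $2\rho x_j(k)-z_{ji}(k-1)$ arrives. The vector $e(k)$ collects computation and transmission errors. Let $\F_k$ be generated by the losses and errors up to time $k$.

\begin{assum}\label{as:loss}
The vector $\beta(k)$ is independent of $\F_{k-1}$, and $\E\beta_{ij}(k)=p_{ij}>0$. Its entries may be arbitrarily correlated. The errors satisfy $|e(k)|\le\nu$.
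\end{assum}

Let $\pmin$ and $\pmax$ be the least and the greatest $p_{ij}$. We distinguish two choices of the link relaxations:
\[
\text{\emph{plain}: }\ \alpha_{ij}=\alpha,\qquad
\text{\emph{balanced}: }\ \alpha_{ij}=\alpha\,\pmin/p_{ij}.
\]
The plain algorithm is that of~\cite{BDFJ}. The two coincide when all $p_{ij}$ are equal.

Define $\Ns_k$ by $(\Ns_kz)_{ij}=2\rho x_j-z_{ji}$, with $x$ computed from $z$ as in~\eqref{eq:alg}. Then $r(k)=z(k-1)-\Ns_kz(k-1)$. The vector $v_i=\sum_jz_{ij}-\rho\eta_ix_i$ is a subgradient of $f_{i,k}$ at $x_i$, and expanding the squares gives
\begin{equation}\label{eq:ne}
|\Ns_kz-\Ns_kz'|^2=|z-z'|^2-4\rho\ip{x-x'}{v-v'}.
\end{equation}
Hence $\Ns_k$ is nonexpansive. At a fixed point the $x_i$ agree and the $v_i$ sum to zero, so $x$ solves~\eqref{eq:problem}. The map $z\mapsto x$ is $1/\rho$-Lipschitz, and therefore
\begin{equation}\label{eq:out}
\rho\,\epsilon_k\le D_k:=d_{\Ns_k}(z(k-1)).
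\end{equation}

\begin{assum}\label{as:msr}
Each $\Ns_k$ is $\gamma$-metric subregular, and each of its fixed points is within distance $\varsigma$ of $\fix\Ns_{k+1}$.
\end{assum}

\begin{rem}\label{rem:msr}
Assumption~\ref{as:msr} follows from the hypotheses of~\cite[Thm.~3]{BDFJ}. We attach $\gamma$ to the unrelaxed operator so that it does not depend on $\alpha$.

Subregularity holds uniformly for uniformly smooth and strongly convex costs, such as ridge or regularized logistic regression. Indeed, $\fix\Ns_k$ is then defined by the linear equations $z_{ij}+z_{ji}=2\rho x^\star$ and $\sum_jz_{ij}=\nabla f_{i,k}(x^\star)+\rho\eta_ix^\star$, where $x^\star$ is the minimizer. Thus $D_k\le C(|r(k)|+\epsilon_k)$. By~\eqref{eq:ne} and strong convexity, $\epsilon_k^2\le C|r(k)|D_k$. Together these give $D_k\le\gamma|r(k)|$.
\end{rem}

\subsection{Convergence results}
We state all the results first. The proofs are in Sections~\ref{sec:proofs} and~\ref{sec:ex}.

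\begin{thm}[Moment bounds]\label{thm:upper}
Under Assumptions~\ref{as:convex}--\ref{as:msr}, consider either
\begin{itemize}
\item[i)] plain DOT-ADMM, with $q=2$ and $C_0=(\pmax/\pmin)^{1/2}$; or
\item[ii)] balanced DOT-ADMM, with $2\le q\le2/\alpha$ and $C_0=1$.
\end{itemize}
There is $\mu\in[0,1)$, depending only on $q,\alpha,\pmin,\gamma$, such that for all $k\ge1$
\begin{equation}\label{eq:bound}
\|\epsilon_k\|_q\le \bar\epsilon_k:=\frac{C_0}{\rho}\Big(\mu^{k-1}D_1+\frac{\alpha\nu+\varsigma}{1-\mu}\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:mu}
1-\mu\ge\frac{\pmin\,\alpha(2-q\alpha)}{6\gamma^2}.
\end{equation}
\end{thm}

Part i) is the mean-square argument of~\cite{CP1,BDFJ}, included because the next theorem shows it to be optimal.

\begin{cor}[Probability bounds]\label{cor}
In the setting of Theorem~\ref{thm:upper}:
\begin{itemize}
\item[i)] $\Pp[\epsilon_k>t\bar\epsilon_k]\le t^{-q}$ for $t>0$, and $\epsilon_k=o\big((k\log^2k)^{1/q}\big)$ almost surely.
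\item[ii)] Let $0<\delta\le e^{-2}$ and $q=1/\alpha=\log(1/\delta)$. For each $k$, balanced DOT-ADMM satisfies, with probability at least $1-\delta$,
\[
\epsilon_k\le\frac e\rho\Big(\mu^{k-1}D_1+\frac{6\gamma^2}{\pmin}\big(\nu+\varsigma\log\tfrac1\delta\big)\Big).
\]
\item[iii)] Let $\nu=0$ and let $z^\star$ be fixed by every $\Ns_k$. Even without Assumption~\ref{as:msr}, balanced DOT-ADMM satisfies
\[
\Pp\Big[\sup_k|z(k)-z^\star|>t\,|z(0)-z^\star|\Big]\le t^{-2/\alpha}.
\]
\end{itemize}
\end{cor}

The lower bounds need only a small class of problems. In a \emph{quadratic instance}:
\begin{itemize}
\item $f_{i,k}(x)=\frac12x^\top H_{i,k}x$, with $H_{i,k}\succ0$ periodic in $k$;
\item the vectors $\beta(k)$ are i.i.d.;
\item the entries of the errors are i.i.d., uniform on $\{-\nu_0,\nu_0\}$ with $\nu_0>0$, and independent of the losses.
\end{itemize}
The minimizer is always $0$. By Remark~\ref{rem:msr}, Assumptions~\ref{as:convex}--\ref{as:msr} hold with $\varsigma=0$.

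\begin{thm}[Sharpness]\label{thm:lower}
Fix $\alpha\in(0,1)$ and $\rho,\nu_0>0$, and consider a path of three agents with $d=2$. In each of the following cases there is a quadratic instance on which the error of plain DOT-ADMM is $q$-heavy, for every $z(0)$.
\begin{itemize}
\item[i)] $q>2$, one link succeeds with probability $0<p\le(\alpha/5)^{2q/(q-2)}$, and the other links never fail.
\item[ii)] $q>2/\alpha$, and at each time a fair coin selects the one edge whose two links succeed.
\item[iii)] The four links succeed independently with probability $p\in(0,1)$, and $q>1+\frac{4(1-\alpha p)}{\alpha(1-p)}$.
\end{itemize}
Consequently, the infimum of the tail index under Assumptions~\ref{as:convex}--\ref{as:msr} is $2$ for plain DOT-ADMM and $2/\alpha$ for balanced DOT-ADMM.
\end{thm}

\begin{thm}[Almost sure bounds]\label{thm:as}
Run balanced DOT-ADMM with a nonincreasing sequence of relaxations $\alpha_k\in(0,1)$, and let $c=\limsup_k\alpha_k\log k$.
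\begin{itemize}
\item[i)] Let $c<\infty$ and $\sum_k\alpha_k=\infty$. Under Assumptions~\ref{as:convex}--\ref{as:msr} with $\nu+\varsigma>0$, almost surely
\[
\limsup_{k\to\infty}\frac{\epsilon_k}{\nu+\varsigma/\alpha_k}\le\frac{6e^c\gamma^2}{\rho\,\pmin}.
\]
\item[ii)] Let $c=\infty$ and $p\in(0,1)$. There is a quadratic instance with six agents, static scalar costs $f_i(x)=x^2/2$, $\rho=8$, and independent links of probability $p$, on which $\sup_k\epsilon_k=\infty$ almost surely. If $\alpha_k\equiv\alpha$, then almost surely $\max_{j\le k}\epsilon_j\ge\nu_0k^{c_p\alpha}/20$ for all large $k$, where $c_p>0$ depends only on $p$.
\item[iii)] Let two agents be joined by links that succeed independently with probability $p\in(0,1)$, and let $\sigma>0$. For any algorithm there are quadratic costs with unit curvature, whose minimizer moves by $\sigma$ per step, such that almost surely
\[
\limsup_{k\to\infty}\frac{\epsilon_k}{\log k}\ge\frac{\sigma}{2\log\frac1{1-p}}.
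\]
\end{itemize}
\end{thm}
In part iii), an algorithm is any causal rule in which an agent learns about the other agent's costs only through the packets it receives.

\subsection{Discussion of the results}
\subsubsection{The role of the relaxation}
With balanced links, the classical choice $\alpha=1/2$ guarantees a fourth moment and no higher one. Its peaks can grow almost like $k^{1/4}$. For $\alpha>2/3$, even the third moment can be unbounded. For fixed $\alpha$ the worst-case cost of confidence $1-\delta$ is a power of $1/\delta$ with exponent $\alpha/2$. Corollary~\ref{cor}ii) makes this cost logarithmic by tuning $\alpha$.

\subsubsection{The value of balancing}
Without balancing, one sufficiently poor link brings the index arbitrarily close to $2$, however small $\alpha$ is. Balancing requires the receivers to know their link probabilities and $\pmin$. It leaves the guaranteed mean-square rate~\eqref{eq:mu} unchanged and raises the index to $2/\alpha$. A synchronizer~\cite{Awerbuch} would instead reproduce the loss-free iteration, but it makes the agents wait for each other.

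\subsubsection{Comparison with \cite{BDFJ}}
The instance in Theorem~\ref{thm:as}ii), with constant $\alpha$, satisfies all the hypotheses of~\cite[Thm.~3]{BDFJ}. It contradicts the almost sure conclusion of that theorem, from which~\cite[Thm.~1ii)]{BDFJ} is derived, although its noise is bounded and its costs are static. The proof in~\cite{BDFJ} applies Markov's inequality to the positive part of the difference between the error and its claimed bound. An upper estimate for the mean of this difference does not control the mean of its positive part.

\subsection{Proofs of the results}\label{sec:proofs}
The upper bounds follow from a result on general operators. It applies equally to other random coordinate methods built on nonexpansive maps, such as those of~\cite{IBCH,CP1} with equal update probabilities.

\begin{thm}\label{thm:op}
Let $\Ns$ be nonexpansive and $\alpha\in(0,1)$. Let $B$ be a random diagonal matrix with entries in $[0,1]$ and $\E B=pI$, $p>0$. For $z\in\R^m$ set $r=z-\Ns z$ and $z^+=z-\alpha Br$.
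\begin{itemize}
\item[i)] For $z^\star\in\fix\Ns$ and $q\ge2$,
\begin{multline}\label{eq:fejer}
\E|z^+-z^\star|^q\le(1-2p)|z-z^\star|^q\\
+2p\Big(|z-z^\star|^2-\frac{\alpha(2-q\alpha)}4|r|^2\Big)^{q/2}.
\end{multline}
In particular, $\E|z^+-z^\star|^{2/\alpha}\le|z-z^\star|^{2/\alpha}$.
\item[ii)] If $\Ns$ is $\gamma$-metric subregular and $2\le q\le2/\alpha$, then $\|d_\Ns(z^+)\|_q\le\mu\,d_\Ns(z)$. Here $\mu<1$ depends only on $q,\alpha,p,\gamma$ and satisfies~\eqref{eq:mu} with $\pmin=p$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
In the balanced case let $B_k$ have diagonal entries $\beta_{ij}(k)\pmin/p_{ij}$. They lie in $[0,1]$ and have mean $\pmin$, and
\[
z(k)=z(k-1)-\alpha B_kr(k)+\alpha B_ke(k).
\]
By Assumptions~\ref{as:loss} and~\ref{as:msr},
\[
D_{k+1}\le d_{\Ns_k}\big(z(k-1)-\alpha B_kr(k)\big)+\alpha\nu+\varsigma.
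\]
Theorem~\ref{thm:op}ii) and Minkowski's inequality give
\begin{equation}\label{eq:step}
\E[D_{k+1}^q\mid\F_{k-1}]^{1/q}\le\mu D_k+\alpha\nu+\varsigma.
\end{equation}
Taking $L^q$ norms, iterating, and using~\eqref{eq:out} proves ii).

In the plain case we use the norm of~\cite{CP1},
\begin{equation}\label{eq:W}
|z|_W^2=\sum_{ij}|z_{ij}|^2/p_{ij}.
\end{equation}
Let $z^\star$ be the fixed point of $\Ns_k$ nearest to $z(k-1)$ in this norm, and put $a=z(k-1)-z^\star$ and $r=r(k)$. Nonexpansiveness gives $2\ip ar\ge|r|^2$, and subregularity gives $|r|^2\ge\pmin|a|_W^2/\gamma^2$. With $B_k$ now having entries $\beta_{ij}(k)$,
\begin{align*}
\E\big[|a-\alpha B_kr|_W^2\mid\F_{k-1}\big]&=|a|_W^2-2\alpha\ip ar+\alpha^2|r|^2\\
&\le\mu^2|a|_W^2,
\end{align*}
where $\mu^2=1-\pmin\alpha(1-\alpha)/\gamma^2$. This $\mu$ satisfies~\eqref{eq:mu} for $q=2$. Thus~\eqref{eq:step} holds for the weighted distance, with $\alpha\nu+\varsigma$ divided by $\sqrt{\pmin}$. Iterating and using $\pmin|z|_W^2\le|z|^2\le\pmax|z|_W^2$ proves i).

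\subsubsection{Proof of Corollary~\ref{cor}}
The first claim of i) is Markov's inequality. The second holds because $\sum_{k\ge2}\epsilon_k^q/(k\log^2k)$ has finite mean. For ii), take $t=e$ and use~\eqref{eq:mu} with $q\alpha=1$. For iii), Theorem~\ref{thm:op}i) makes $|z(k)-z^\star|^{2/\alpha}$ a nonnegative supermartingale, and its maximal inequality applies.

\subsubsection{Proof of Theorem~\ref{thm:as}i)}
Each $D_k$ is a bounded random variable and $\alpha_k\to0$. We may therefore discard finitely many steps and assume $\alpha_k\le1/2$. Set
\[
\theta_k=\frac{\pmin\alpha_k}{6\gamma^2},\qquad R_k=\frac{\alpha_k\nu+\varsigma}{\theta_k},\qquad U_k=\frac{D_k}{R_k}.
\]
The sequence $R_k$ is nondecreasing. For $2\le q\le1/\alpha_k$, inequalities~\eqref{eq:mu} and~\eqref{eq:step} and convexity give
\begin{equation}\label{eq:U}
\E[U_{k+1}^q\mid\F_{k-1}]\le(1-\theta_k)U_k^q+\theta_k.
\end{equation}

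Fix $L>1$ and $M>e^cL$. Given $j$, let $T$ be the first $k\ge j$ with $U_k\le L$. Summing~\eqref{eq:U} with $q=2$ up to $T$ yields
\[
(L^2-1)\,\E\sum_{j\le k<T}\theta_k\le\E U_j^2<\infty.
\]
Since $\sum_k\theta_k=\infty$, the time $T$ is finite almost surely. So $U_k\le L$ infinitely often.

Let $E_j$ be the event that $U_j\le L$ and that $U_{j+1},U_{j+2},\dots$ enters $[M,\infty)$ before $[0,L]$. Take $q=1/\alpha_j$, which is admissible in~\eqref{eq:U} for all $k\ge j$. If $U_j\le L$, the conditional mean of $U_{j+1}^q$ is at most $L^q$. Afterwards $U_k^q$ is a supermartingale for as long as $U_k>L$. The maximal inequality gives
\[
\Pp[E_j]\le(L/M)^{1/\alpha_j}.
\]
This is summable because $\log(M/L)>c$, so only finitely many $E_j$ occur. Since $U_k$ keeps returning to $[0,L]$, we get $\limsup_kU_k\le M$. Let $L\downarrow1$ and $M\downarrow e^c$, and use~\eqref{eq:out}.

\section{Worst-case examples:\\ linear regression and averaging}\label{sec:ex}
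For a quadratic instance the local update is
\begin{equation}\label{eq:J}
x_i=J_{i,k}s_i,\qquad s_i=\frac1{\rho\eta_i}\sum_jz_{ij},
\end{equation}
with $J_{i,k}=(I+H_{i,k}/(\rho\eta_i))^{-1}$. Every symmetric $J$ with $0\prec J\prec I$ arises in this way. We also allow the limiting cases $0\preceq J\preceq I$. Let $A_k$ be the linear map $z\mapsto r$ given by~\eqref{eq:alg} and~\eqref{eq:J}. By~\eqref{eq:ne}, $I-A_k$ is nonexpansive.

The following criterion reduces heavy tails to a deterministic question. We alter the loss probabilities periodically, and compare the growth of the mean with the cost of the alteration.

\begin{prop}\label{prop}
Fix a law for $\beta$ with positive marginals, an exponent $q>1$, and symmetric matrices $0\preceq J_{i,k}\preceq I$ for $k=1,\dots,K$. Let $g_1,\dots,g_K\ge0$ be functions of $\beta$ with mean one. Let $P_k$ be the diagonal matrix that multiplies $z_{ij}$ by $\E[g_k\beta_{ij}]$, and set
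\[
\Phi=(I-\alpha P_KA_K)\cdots(I-\alpha P_1A_1).
\]
If $\spr\Phi>\prod_{k=1}^K\|g_k\|_{q'}$, there is a quadratic instance with this loss law on which the error of plain DOT-ADMM is $q$-heavy, for all $z(0)$ and $\nu_0>0$.
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

In the next two subsections agent $0$ is joined to agents $1$ and $2$, and $u_1,u_2$ is the standard basis of $\R^2$.

\subsection{One unreliable link}
\begin{proof}[Proof of Theorem~\ref{thm:lower}i)]
Let $p_{10}=p$, let the other probabilities be one, and let $P$ be the corresponding diagonal matrix. Take $J_1=u_2u_2^\top$ and $J_2=u_1u_1^\top$ at all times. The matrix $J_0$ will be the orthogonal projection onto a varying line.

\emph{Waiting.} Hold $J_0$ fixed and use $g_k=1$. The matrix $G=I-\alpha PA$ satisfies
\[
|Gz|_W^2\le|z|_W^2-\alpha(1-\alpha)|Az|^2
\]
in the norm~\eqref{eq:W}. It is thus a contraction that fixes $\ker A$ and strictly shortens every other vector. Its powers converge to the $W$-orthogonal projection onto $\ker A$.

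On $\ker A$ the three estimates agree. They vanish, because $x_1\in\R u_2$ and $x_2\in\R u_1$. It follows that $\ker A$ lies in the plane
\[
\mathcal Z=\{z:\ z_{0\ell}=-z_{\ell0}=Y_\ell u_\ell,\ \ell=1,2,\ Y\in\R^2\}
\]
and equals the line $J_0Y=0$. By choosing $J_0$ and waiting, we can therefore approximate the $W$-orthogonal projection onto any line of $\mathcal Z$. Waiting contributes nothing to $\prod_k\|g_k\|_{q'}$.

\emph{One rare packet.} Start at the point $Y=(0,1)$ of $\mathcal Z$, whose $W$-norm is $\sqrt2$. Take one step with $J_0$ projecting onto $u_1+u_2$ and with $g_1=\beta_{10}/p$. Then $P_1=I$ and $\|g_1\|_{q'}=p^{-1/q}$. After this step,
\[
z_{01}=0,\qquad z_{10}=\tfrac\alpha2(u_1+u_2).
\]
The projection of the new state onto the line $Y_2=0$ of $\mathcal Z$ has $W$-norm
\[
\frac{\alpha/(2p)}{\sqrt{1+1/p}}\ge\frac{\alpha}{2\sqrt{2p}}.
\]

\emph{Return.} We use the classical device of slowly turning projections. Project onto $N$ lines of $\mathcal Z$, spaced by the $W$-angle $\pi/(2N)$ and ending with $Y_1=0$. This multiplies the norm by $\cos^N(\pi/(2N))$, which exceeds $4/5$ for large $N$. The initial vector has returned to its own line, multiplied in modulus by more than $\alpha/(5\sqrt p)\ge p^{-1/q}$.

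The spectral radius is continuous, so $\spr\Phi>p^{-1/q}$ for sufficiently long finite waits. Proposition~\ref{prop} applies.
\end{proof}

\subsection{Equally reliable links}
Here the costs move the state back and forth between the two edges. The altered loss law slightly favors whichever edge is growing.

\begin{proof}[Proof of Theorem~\ref{thm:lower}ii)--iii)]
All links have the same probability $p$, with $p=1/2$ in case ii). Put $\tau=\alpha p$, $\sigma_1=1$ and $\sigma_2=-1$. We use a function $\xi$ of $\beta$ such that
\[
\E\xi=0,\qquad\E[\xi\beta_{0\ell}]=\E[\xi\beta_{\ell0}]=\sigma_\ell p,
\]
and write $V=\E\xi^2$. In case ii) take $\xi=\beta_{01}-\beta_{02}$, so $V=1$. In case iii) take $\xi=(\beta_{01}+\beta_{10}-\beta_{02}-\beta_{20})/(1-p)$, so $V=4p/(1-p)$.

In both cases the hypothesis on $q$ says that
\[
\kappa:=(q-1)/V>1/\tau-1.
\]
Hence we can fix $b$ such that
\begin{equation}\label{eq:slack}
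4b>\kappa,\qquad\theta:=\frac{2\kappa+1-1/\tau-4b}{4\tau}>0.
\end{equation}
We will choose first a large period $K\ge3$ and then a small $h>0$. Constants in $O(\cdot)$ may depend on $K$, whereas $C$ does not.

\emph{Step 1: the change of measure.} Let $\Delta_k=\cos(2\pi k/K)$ and $\lambda=1+bh^2$. For the step from $k$ to $k+1$, use the density $1+\kappa h\Delta_k\xi$. On both links of edge $\{0,\ell\}$, the entry of $\alpha P_{k+1}$ is then
\[
\tau_\ell(k)=\tau(1+\sigma_\ell\kappa h\Delta_k).
\]
The density has $L^{q'}$ norm $1+\frac{V\kappa^2\Delta_k^2}{2(q-1)}h^2+O(h^3)$, and $\Delta_k^2$ has average $1/2$. So, for small $h$,
\[
\prod_{k=1}^K\|g_k\|_{q'}=1+\frac{K\kappa}4h^2+O(h^3)<\lambda^K.
\]
It remains to choose the matrices $J_{i,k}$ so that $\lambda^K$ is an eigenvalue of $\Phi$.

\emph{Step 2: conditions on a trajectory.} Introduce
\[
y_\ell=\tfrac12(z_{0\ell}-z_{\ell0}),\quad m_\ell=z_{0\ell}+z_{\ell0},\quad w_i=2\rho x_i,
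\]
where $w_i(k)$ is computed from the state at time $k$. We seek a nonzero trajectory of the mean iteration equal to $\lambda^k$ times a $K$-periodic sequence. The periodic parts must satisfy
\begin{align}
\lambda y_\ell(k+1)&=y_\ell-\tfrac12\tau_\ell(w_0-w_\ell),\label{eq:y}\\
\lambda m_\ell(k+1)&=m_\ell-\tau_\ell(2m_\ell-w_0-w_\ell),\label{eq:m}
\end{align}
with right-hand sides evaluated at $k$.

We may prescribe $x_i$ freely, provided that $\ip{x_i}{s_i-x_i}\ge0$. Indeed, \eqref{eq:J} then holds with $J=x_ix_i^\top/\ip{x_i}{s_i}$, or with $J=0$ if $x_i=0$, and $0\preceq J\preceq I$. In the present variables these conditions read
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_\ell&:=\ip{w_\ell}{m_\ell-2y_\ell-w_\ell}\ge0,\quad\ell=1,2,\\
Q_0&:=\textstyle\sum_\ell\ip{w_0}{m_\ell+2y_\ell-w_0}\ge0.
\end{aligned}
\end{equation}

\emph{Step 3: the trajectory.} The sequence $S_k=\sum_{0\le j<k}\Delta_j$ is periodic. Since $S_{k+1}^2-S_k^2=2\Delta_kS_k+\Delta_k^2$, the average of $\Delta_kS_k$ is $-1/4$. By~\eqref{eq:slack}, the sequence
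\[
F_k=\Big(\kappa-\frac1{2\tau}\Big)\Delta_k^2-\Delta_kS_k-b
\]
has average $\tau\theta$. So there is a periodic sequence $c_k$ with $c_{k+1}-c_k=F_k-\tau\theta$. Define
\begin{align*}
Y_\ell(k)&=1+\sigma_\ell hS_k+h^2c_k,\\
r_\ell(k)&=\big(Y_\ell(k)-\lambda Y_\ell(k+1)\big)/\tau_\ell(k),
\end{align*}
and set
\[
y_\ell=Y_\ell u_\ell,\quad w_0=\sum_\ell(2r_\ell-\theta h^2)u_\ell,\quad w_\ell=w_0-2r_\ell u_\ell.
\]
Then~\eqref{eq:y} holds exactly. Expanding in $h$ gives
\[
\tau r_\ell=-\sigma_\ell h\Delta_k+h^2(\kappa\Delta_k^2-b-c_{k+1}+c_k)+O(h^3),
\]
and therefore
\begin{equation}\label{eq:energy}
\begin{aligned}
\sum_\ell r_\ell(2Y_\ell-r_\ell)&=\frac{4h^2}\tau(F_k-c_{k+1}+c_k)+O(h^3)\\
&=4\theta h^2+O(h^3).
\end{aligned}
\end{equation}

For small $h$ we have $|1-2\tau_\ell|<\lambda$, so~\eqref{eq:m} has a unique periodic solution $m_\ell$. Write $m_\ell=\bar m_\ell+\zeta_\ell$ with $\bar m_\ell=(w_0+w_\ell)/2$. Then
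\[
\lambda\zeta_\ell(k+1)=(1-2\tau_\ell)\zeta_\ell(k)+\bar m_\ell(k)-\lambda\bar m_\ell(k+1).
\]
Each $w_i(k)$ is $h\Delta_k$ times a fixed vector, up to $O(h^2)$. Also $|\Delta_{k+1}-\Delta_k|\le2\pi/K$, and $\lambda-|1-2\tau_\ell|$ tends to $1-|1-2\tau|>0$ as $h\to0$. Taking the maximum over a period yields
\begin{equation}\label{eq:lag}
|w_i|\le Ch+O(h^2),\qquad|\zeta_\ell|\le Ch/K+O(h^2).
\end{equation}

\emph{Step 4: verification of~\eqref{eq:Q}.} We have $m_\ell-w_\ell=r_\ell u_\ell+\zeta_\ell$, $m_\ell-w_0=-r_\ell u_\ell+\zeta_\ell$, and $\ip{w_\ell}{u_\ell}=-\theta h^2$. By~\eqref{eq:energy} and~\eqref{eq:lag},
\begin{align*}
Q_\ell&=\theta h^2(2Y_\ell-r_\ell)+\ip{w_\ell}{\zeta_\ell}\\
&\ge(2\theta-C^2/K)h^2+O(h^3),\\
Q_0&=\textstyle\sum_\ell(2r_\ell-\theta h^2)(2Y_\ell-r_\ell)+\ip{w_0}{\zeta_1+\zeta_2}\\
&\ge(4\theta-2C^2/K)h^2+O(h^3).
\end{align*}
Choose $K>C^2/\theta$ and then $h$ small. Now~\eqref{eq:Q} holds, $\lambda^K$ is an eigenvalue of $\Phi$, and Proposition~\ref{prop} applies.

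In case ii) the plain algorithm is balanced. Together with case i) and Theorem~\ref{thm:upper}, this identifies the two infima.
\end{proof}

\subsection{Static averaging}
\begin{proof}[Proof of Theorem~\ref{thm:as}ii)]
Take two triangles joined by a perfect matching. Give the agents of one triangle the sign $\sigma_i=1$ and the others $\sigma_i=-1$. Consider states with $z_{ij}=\sigma_ia$ on triangle links and $z_{ij}=\sigma_ib$ on matching links. With $f_i(x)=x^2/2$ and $\rho=8$ we get $x_i=\sigma_i(2a+b)/25$. The residuals on the two kinds of link are, respectively,
\[
\sigma_i\tfrac{18}{25}\big(a-\tfrac89b\big),\qquad\sigma_i\tfrac{16}{25}(b+2a).
\]

In a \emph{triangle phase} exactly the triangle links succeed. In a \emph{matching phase} exactly the matching links succeed. A phase ends once its relaxations sum to at least $5$. Without errors, the phases act as
\[
a'=\theta a+(1-\theta)\tfrac89b,\qquad b'=\theta'b-2(1-\theta')a',
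\]
where $0\le\theta,\theta'\le e^{-16/5}<1/20$. If $|a|\le|b|$, then $a'$ has the sign of $b$ and $0.79|b|\le|a'|\le|b|$. Consequently $|b'|\ge1.4|b|\ge|a'|$, and the cycle can be repeated.

From an arbitrary state, consider two runs with the same losses: a matching phase, then $N$ cycles, then a triangle phase. In the first phase, give the runs the opposite errors $e_{ij}=\pm\sigma_i\nu_0$. Afterwards give them identical errors.

By linearity, the difference of the runs has the form above. After the first phase it has $a=0$ and $|b|\ge\frac{19}{20}\cdot\frac{25}{16}\cdot2\nu_0\ge2\nu_0$. At the end, $|b|\ge2\nu_0\,1.4^N$ and $|2a+b|/25\ge|b|/10$. So one of the two runs outputs an error of at least $\nu_0\,1.4^N/10$.

Within the time interval $[1,k]$ a phase lasts at most $6/\alpha_k$ steps. The experiment thus fits in a window of integer length at most $14(N+1)/\alpha_k$. There are $18$ links, so any prescribed losses and errors at one step have probability at least $\pi=(\min\{p,1-p\}/2)^{18}$. Set
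\[
N=\Big\lfloor\frac{\alpha_k\log k}{28\log(1/\pi)}\Big\rfloor-1,
\]
and consider those $k$ for which $N\ge0$. A window then has length at most $\log k$. Given the past, it produces the large error with probability at least $k^{-1/2}$.

The probability that $\lfloor k/\log k\rfloor$ disjoint windows all fail is at most $\exp(-k^{-1/2}\lfloor k/\log k\rfloor)$, which is summable. Hence, almost surely, for all large $k$ with $N\ge0$,
\[
\max_{j\le k}\epsilon_j\ge\frac{\nu_0}{20}\,k^{c_p\alpha_k},\qquad c_p=\frac{\log1.4}{28\log(1/\pi)}.
\]
Both claims follow.
\end{proof}

\subsection{A drifting optimum}
\begin{proof}[Proof of Theorem~\ref{thm:as}iii)]
Let $f_{1,k}(x)=\frac12(x-2x_k^\star)^2$ and $f_{2,k}(x)=\frac12x^2$, so that $x_k^\star$ is the minimizer. Divide time into consecutive blocks, the one starting at $k$ having length
\[
L_k=\max\Big\{1,\Big\lfloor\frac{\log k}{2\log\frac1{1-p}}\Big\rfloor\Big\}.
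\]
In each block let $x_k^\star$ move by $\sigma$ per step, in a direction chosen by a fresh fair coin.

For large $k$, agent $2$ receives nothing during the block with probability at least $k^{-1/2}$. Its estimate is then independent of the coin. With conditional probability at least $1/2$, its error at the end of the block is at least $\sigma L_k$.

The sum of $k^{-1/2}$ over the starting times diverges. The conditional Borel--Cantelli lemma gives the claim for random directions. By Fubini's theorem it holds for some deterministic sequence of directions.
\end{proof}

These costs satisfy Assumption~\ref{as:msr} with $\varsigma=\sigma\sqrt{2+2\rho^2}$. For $p\le1/2$, the term $\varsigma\log k/p$ obtained from Theorem~\ref{thm:as}i) with $\alpha_k\asymp1/\log k$ therefore has the optimal order in $k$, $p$ and $\varsigma$.

\section{Conclusions}\label{sec:end}
The worst-case tail index of DOT-ADMM is $2$ with arbitrary link probabilities and $2/\alpha$ with balanced links. No constant relaxation gives an almost sure error bound, while a logarithmically decreasing one does.

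These are worst-case statements, and a given instance may have a much larger index. We have not found the exact index in two narrower models. For independent links of equal probability we only place it between $2/\alpha$ and the threshold in Theorem~\ref{thm:lower}iii). For static costs we prove power-law growth but do not identify its best exponent.

\section*{Appendix A: Proof of Theorem~\ref{thm:op}}
\emph{[Two-point inequality]} For $s>0$, $t\ge0$ and $q\ge2$, the inequality of~\cite{Bonami,Beckner} states that
\begin{equation}\label{eq:two}
\psi(s,t):=\frac{|s+t|^q+|s-t|^q}2\le\big(s^2+(q-1)t^2\big)^{q/2}.
\end{equation}
It is strict when $q>2$ and $t>0$. To see both facts, differentiate in $t$. Jensen's inequality gives $\psi''\le q(q-1)\psi^{1-2/q}$, so
\[
(\psi^{2/q})''\le2(q-1)-\tfrac2q\big(1-\tfrac2q\big)\psi^{2/q-2}(\psi')^2.
\]
Now integrate twice, using $\psi'=0$ at $t=0$ and $\psi'>0$ for $t>0$.

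\emph{[Reduction to two updates]} Let $a=z-z^\star$. If $a=0$ there is nothing to prove, so we normalize $|a|=1$. Nonexpansiveness gives $|a-r|\le1$. Thus $2\ip ar\ge|r|^2$ and $|r|\le2$.

Put $\delta_\ell=(a_\ell-\alpha r_\ell)^2-a_\ell^2$ for each coordinate $\ell$. Let $\delta_+$ and $\delta_-$ be the sums of the positive and of the negative parts of these numbers. Note that $\delta_-\le1$. Since $B_{\ell\ell}^2\le B_{\ell\ell}$,
\[
|a-\alpha Br|^2\le1+\sum_\ell B_{\ell\ell}\delta_\ell=1+X-Y,
\]
where $X\in[0,\delta_+]$ and $Y\in[0,\delta_-]$ collect the terms of each sign. Their means are $p\delta_+$ and $p\delta_-$.

The function $\varphi(t)=t^{q/2}$ is convex, so its increments increase:
\[
\varphi(1+X-Y)\le\varphi(1+X)+\varphi(1-Y)-1.
\]
This inequality removes the joint law of $X$ and $Y$. Bounding each term by its chord and taking expectations,
\begin{equation}\label{eq:chord}
\E|a-\alpha Br|^q\le1-2p+p\big(\varphi(1+\delta_+)+\varphi(1-\delta_-)\big).
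\end{equation}

Let $u=a-\alpha r/2$. Define $v$ by $v_\ell=-\alpha r_\ell/2$ if $\delta_\ell>0$, and $v_\ell=\alpha r_\ell/2$ otherwise. Then $u+v$ is obtained from $a$ by updating exactly the coordinates with $\delta_\ell>0$, and $u-v$ by updating the others. Hence
\[
1+\delta_+=|u+v|^2,\qquad1-\delta_-=|u-v|^2.
\]
These numbers equal $|u|^2+|v|^2\pm2\ip uv$. By convexity and the Cauchy--Schwarz inequality, the sum in parentheses in~\eqref{eq:chord} is at most $2\psi(|u|,|v|)$.

With $t=|r|$ we have $|v|=\alpha t/2$ and $|u|^2\le1-\alpha(2-\alpha)t^2/4$. The last bound is positive on $[0,2]$, and $\psi$ increases in its first argument. Therefore
\begin{equation}\label{eq:Psi}
\E|a-\alpha Br|^q\le1-2p+2p\,\Psi(t),
\end{equation}
where $\Psi(t)=\psi\big(\sqrt{1-\alpha(2-\alpha)t^2/4},\ \alpha t/2\big)$. By~\eqref{eq:two},
\begin{equation}\label{eq:Psi2}
\Psi(t)\le\big(1-\alpha(2-q\alpha)t^2/4\big)^{q/2}.
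\end{equation}
This proves i).

\emph{[Contraction]} Let $z^\star$ be the fixed point nearest to $z$, so that $t\in[1/\gamma,2]$. Let $\Psi^\star$ be the maximum of $\Psi$ on this interval. By~\eqref{eq:Psi}, the contraction in ii) holds with
\[
\mu^q=\max\{0,\,1-2p(1-\Psi^\star)\}.
\]
For $q<2/\alpha$, \eqref{eq:Psi2} gives $\Psi^\star<1$. For $q=2/\alpha>2$ the same follows from the strictness of~\eqref{eq:two} and compactness. Thus $\mu<1$.

Finally let $\omega=\alpha(2-q\alpha)/(4\gamma^2)$. Since $\gamma\ge1/2$, we have $q\omega/2\le1/2$. Hence
\[
1-\Psi^\star\ge1-e^{-q\omega/2}\ge3q\omega/8.
\]
It follows that $\mu^q\le1-3pq\omega/4\le(1-3p\omega/4)^q$, which implies~\eqref{eq:mu}.

\section*{Appendix B: Proof of Proposition~\ref{prop}}
Let $\Gamma=\prod_k\|g_k\|_{q'}\ge1$. Replace each $J$ by $\delta I+(1-2\delta)J$, with $\delta>0$ so small that still $\spr\Phi>\Gamma$. Extended periodically, these matrices define a quadratic instance. Its iterates satisfy
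\[
z(k)=M_kz(k-1)+\alpha B_ke(k),\qquad x(k)=C_kz(k-1),
\]
where $B_k$ has diagonal entries $\beta_{ij}(k)$, $M_k=I-\alpha B_kA_k$, and $C_k$ is given by~\eqref{eq:J}. Also $\epsilon_k=|x(k)|$. Below, $c$ and $C$ are positive constants that do not depend on $N$.

\emph{[Growth of a moment]} Let $v$ be a possibly complex eigenvector of $\Phi$ whose eigenvalue has modulus $|\Lambda|>\Gamma$. Let $\Phi_j$ be the product of the first $j$ factors applied in $\Phi$.

There is $j\in\{1,\dots,K\}$ with $C_j\Phi_{j-1}v\neq0$. Otherwise $x$ would vanish along the mean trajectory from $v$ for a whole period. Each step would then replace $z_{ij}$ by a convex combination of $z_{ij}$ and $-z_{ji}$. The maximum norm could not grow, contradicting $|\Lambda|>1$.

For $N\ge1$ put
\[
G_N=C_jM_{NK+j-1}\cdots M_1,\quad L_N=\prod_{k<NK+j}g_k(\beta(k)),
\]
with $g_k$ extended periodically. By independence,
\[
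\E[L_NG_Nv]=\Lambda^NC_j\Phi_{j-1}v,\qquad\|L_N\|_{q'}\le\Gamma^{N+1}.
\]
H\"older's inequality gives $\E|G_Nv|^q\ge c\chi^N$, where $\chi=(|\Lambda|/\Gamma)^q>1$. So some column of $G_N$, of index $\ell=\ell(N)$, has a norm $Z_N$ with $\E Z_N^q\ge c\chi^N$.

The factors of $G_N$ are bounded, so $Z_N\le C^N$ with $C>1$. Integrating the tail of $Z_N$,
\[
\E Z_N^q\le1+qN(\log C)\sup_{t\ge1}t^q\,\Pp[Z_N>t].
\]
For all large $N$ there is therefore $t_N\ge1$ such that $\pi_N=\Pp[Z_N>t_N]$ satisfies
\begin{equation}\label{eq:tN}
t_N^q\pi_N\ge c\chi^N/N.
\end{equation}
In particular, $t_N\to\infty$.

\emph{[Tail bound]} Let $k_0$ be a positive multiple of $K$. By linearity,
\[
x(k_0+NK+j)=X+\alpha(B_{k_0})_{\ell\ell}\,e_\ell(k_0)\,Y.
\]
Neither $X$ nor $Y$ involves the sign of $e_\ell(k_0)$. The vector $Y$ depends only on losses after $k_0$, and $|Y|$ has the law of $Z_N$. If the link of coordinate $\ell$ succeeds at $k_0$, at least one of the two signs gives a norm of at least $\alpha\nu_0|Y|$. Thus
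\begin{equation}\label{eq:window}
\Pp\big[\epsilon_{k_0+NK+j}\ge\alpha\nu_0t_N\mid\F_{k_0-1}\big]\ge\pmin\,\pi_N/2.
\end{equation}
Since $k_0$ can be arbitrarily large, \eqref{eq:tN} and~\eqref{eq:window} imply~\eqref{eq:heavy1}.

\emph{[Almost sure growth]} Apply~\eqref{eq:window} in $\lceil N/\pi_N\rceil$ consecutive windows of length $(N+2)K$, starting at time $K$. They end by a time $k_N\le CN^2/\pi_N$. The probability that the event fails in all of them is at most $e^{-\pmin N/2}$, which is summable. Almost surely, for all large $N$,
\[
\max_{k\le k_N}\frac{\epsilon_k^q}{k}\ge\frac{(\alpha\nu_0t_N)^q}{k_N}\ge\frac{c\chi^N}{N^3}.
\]
The right-hand side tends to infinity, which proves~\eqref{eq:heavy2}.

\end{document}
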